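# A Sharp Smoothness Threshold for Bandwidth Selection in Kernel Distribution Function Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing with a positive kernel improves on the empirical distribution function only in second order terms. A bandwidth selector is therefore called optimal if it recovers, asymptotically, the whole reduction in mean integrated squared error achieved by the best bandwidth. We determine how much smoothness this requires. The kernel is symmetric, compactly supported and of bounded variation, and the error is measured over a compact interval on which the density is positive and not constant.

A selector which is optimal in probability at every such density with modulus of continuity $O(\omega)$ exists if and only if $\omega(t)=O(t^{1/2})$. For any other modulus, each selector fails at some fixed density of the class: along a subsequence of sample sizes, with probability tending to one, it recovers at most a vanishing share of the reduction. In this sense Stone's theorem for bounded densities has no counterpart for distribution functions.

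The threshold is attained by Sarda's criterion, which Altman and Léger found to fail, once a suitable fraction of the sample is left out in place of one observation. For the quadratic kernel the fraction is $35/59$. For Hölder densities of exponent $1/2\le s<1$, the share lost by this selector is $o_P(n^{-(2s-1)/(4s+2)})$, and no selector has a faster rate throughout the class.

**AMS subject classification:** Primary 62G05; Secondary 62G20.

**Keywords and phrases:** Distribution function; smoothing parameter selection; lower bound; leave-$p$-out cross-validation; lacunary series.

## 1 Introduction

The bandwidth of a kernel density estimator can be chosen optimally from the data for every bounded density (Stone, 1984). In this note we ask how far the same is true of the kernel distribution function estimator (KDFE). Every sufficiently small bandwidth gives the KDFE the same leading risk as the empirical distribution function (EDF). Following Sarda (1993), we therefore judge a bandwidth by its gain, the amount by which it lowers the mean integrated squared error of the EDF.

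Sarda proposed to compare the leave-one-out KDFE with the EDF. Altman and Léger (1994) showed that the covariance of the two estimators biases this criterion. They concluded that deleting observations from the KDFE alone does not repair it, and proposed a plug-in rule. They also asked whether Sarda's regularity condition on the distribution is needed. Bowman, Hall and Prvan (1998) later gave a different cross-validation criterion which is optimal for smooth densities.

We show that the exact requirement on the modulus of continuity is a Hölder condition of order $1/2$. Throughout, the kernel is positive, symmetric, compactly supported and of bounded variation. The weight function lives on a compact interval where the density is positive and not constant.

The necessity of this condition holds for all selectors. We construct densities for which several widely separated bandwidths are almost tied, so that the sample cannot reveal which is best. Below the threshold, only the best of them has an appreciable gain. The constructions for different sample sizes can be combined into one fixed density.

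Sufficiency comes from Sarda's own criterion. Deleting a fixed fraction of the sample from the KDFE enlarges the variance reduction due to smoothing, and for exactly one fraction the increase cancels the covariance found by Altman and Léger. The EDF still uses all the data, no sample size adjustment is needed, and the criterion has a closed form. The resulting selector is optimal in probability whenever the density is Hölder of order $1/2$. It also has the best possible rate on each Hölder class of order $1/2\le s<1$, without knowledge of $s$.

The leave-$p$-out procedure is studied in Section 2 and the lower bound in Section 3. Section 4 relates the results to earlier work. The proofs are collected in an appendix.

## 2 The leave-$p$-out procedure

Let $X_1,\dots,X_n$ be independent with distribution function $F$ and density $f$, and let $F_n$ be their EDF. For a kernel $k$ with distribution function $K$, put
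$$\hat F_h(x)=n^{-1}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big),\qquad \hat F_0=F_n,$$
$$MISE(h)=E\int(\hat F_h-F)^2\,W\,dF .$$
Smoothness will be measured by a modulus $\omega$. The following conditions are assumed throughout.

**(C.1)** $k$ is a symmetric probability density of bounded variation which vanishes outside $[-1,1]$.

**(C.2)** $W$ vanishes outside a compact interval $J$ and lies between two positive constants on $J$.

**(C.3)** $\omega$ is continuous, concave and nondecreasing on $[0,\infty)$, $\omega(0)=0$, and $\omega(t)/t\to\infty$ as $t\to0$.

The kernel and the weights in the simulations of Altman and Léger satisfy (C.1) and (C.2). Let $\mathcal F_\omega$ be the class of densities which are positive and not constant on $J$ and for which
$$[f]_\omega=\sup_{x\ne y}\frac{|f(x)-f(y)|}{\omega(|x-y|)}<\infty .$$
Such densities are bounded. We write $\mathcal F_s$ when $\omega(t)=t^s$, $0<s<1$.

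Bandwidths are taken from $H_n=[0,n^{-1/4}]$, which contains Sarda's range for large $n$. Define
$$M(h)=MISE(h)-MISE(0),\qquad \Gamma_n=-\min_{h\in H_n}M(h),\qquad e_n(h)=-M(h)/\Gamma_n .$$
Thus $\Gamma_n>0$ is the largest available gain, and $e_n(h)\le1$ is the share of it obtained by $h$. A negative share means that the EDF is better.

A *selector* is any sequence of measurable, possibly randomized, functions $\hat h_n$ of the sample with values in $H_n$. It is *optimal at $f$* if $e_n(\hat h_n)\to1$ in probability. This is Sarda's definition for $MISE$, with convergence in probability in place of almost sure convergence.

We use the constants of Altman and Léger:
$$A_1=\int uk(u)K(u)\,du,\qquad A_2=\int u^2k(u)\,du,\qquad A_3=\int_0^\infty uk(u)\,du,$$
$$V_2=2A_1\int f^2W,\qquad B_3=\tfrac14A_2^2\int (f')^2fW,\qquad h_{opt}=\Big(\frac{V_2}{4B_3n}\Big)^{1/3}.$$
Here $0<A_1<A_3$. The quantities $B_3$ and $h_{opt}$ are used only when $f$ has a continuous derivative.

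For $L\subset\{1,\dots,n\}$, let $\hat F_{h,-L}$ be the KDFE computed from the observations with indices outside $L$. For $1\le p<n$ and $n\ge3$ define
$$CV_p(h)=\binom np^{-1}\sum_{|L|=p}\ \frac1p\sum_{i\in L}\big[\hat F_{h,-L}(X_i)-F_n(X_i)\big]^2W(X_i),$$
and let $\hat h_p$ be its smallest minimizer over $H_n$. Sarda's criterion is $CV_1$.

The subsets need not be enumerated. Given that $i\in L$, the retained observations form a simple random sample of size $n-p$ from the other $n-1$. The variance formula for sampling without replacement gives
$$CV_p(h)=CV_1(h)+\frac{\lambda}{n}\sum_{i=1}^n\hat V_i(h)W(X_i),\qquad \lambda=\frac{p-1}{(n-p)(n-2)},\tag{2.1}$$
where $\hat V_i(h)$ is the variance, with divisor $n-1$, of the $n-1$ numbers $K((X_i-X_j)/h)$, $j\ne i$. One evaluation takes $O(n^2)$ operations.

The first theorem shows how many observations must be left out.

**Theorem 1** *Suppose that $f\in\mathcal F_{1/2}$ has a continuous derivative and that $p/n\to\kappa\in[0,1)$. Let $\tau=\max\{0,\ (1-\kappa)^{-1}-A_3/A_1\}$. Then, in probability,*
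$$\hat h_p/h_{opt}\to\tau^{1/3},\qquad e_n(\hat h_p)\to(4\tau^{1/3}-\tau^{4/3})/3 .$$
*In particular, $\hat h_p$ is optimal at $f$ if and only if $\kappa$ equals*
$$\kappa^*=A_3/(A_1+A_3).$$

**Remark 1** The failure observed by Altman and Léger for $p=1$ persists for all $\kappa\le1-A_1/A_3$. Optimality always requires leaving out more than half of the sample. For the quadratic kernel $k(u)=\frac34(1-u^2)$ we have $A_1=9/70$ and $A_3=3/16$. The limiting share is then zero for $\kappa\le11/35$, and $\kappa^*=35/59$.

The same fraction works when $f$ has no derivative, so that $h_{opt}$ is undefined. To state the rate, define $u_n$ and $r_n$ by
$$nu_n\,\omega(u_n)^2=1,\qquad r_n=\frac{\omega(u_n)}{\sqrt{u_n}}=\frac1{u_n\sqrt n}.\tag{2.2}$$
For $\omega(t)=t^s$ this gives $r_n=n^{(1-2s)/(2+4s)}$.

**Theorem 2** *Let $p=\lfloor\kappa^*n\rfloor$, and suppose that $\omega(t)=O(t^{1/2})$ as $t\to0$. Then for every $f\in\mathcal F_\omega$,*
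$$MISE(\hat h_p)-\min_{h\in H_n}MISE(h)=O_P(n^{-3/2}),\qquad 1-e_n(\hat h_p)=o_P(r_n).$$
*In particular, $\hat h_p$ is optimal at every $f\in\mathcal F_{1/2}$.*

## 3 A Lower Bound for All Selectors

Neither the condition on $\omega$ nor the rate $r_n$ in Theorem 2 can be improved, even by a selector which knows $\omega$.

**Theorem 3** *Let $\mathcal N$ be an infinite set of sample sizes, and let $a_n>0$ satisfy $a_n/r_n\to0$ along $\mathcal N$. For every selector there is a density $f\in\mathcal F_\omega$, not depending on $n$, such that*
$$\limsup_{n\to\infty,\ n\in\mathcal N}\ P_f\Big\{e_n(\hat h_n)\le\frac1{1+a_n}\Big\}=1 .$$

Together, Theorems 2 and 3 give the threshold.

**Theorem 4** *There is a selector which is optimal at every $f\in\mathcal F_\omega$ if and only if $\omega(t)=O(t^{1/2})$ as $t\to0$. If this condition fails, then for every selector there are a density $f\in\mathcal F_\omega$ and a subsequence of sample sizes along which $\max\{e_n(\hat h_n),0\}\to0$ in probability.*

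**Remark 2** For $1/2\le s<1$, Theorem 3 shows that no selector has $1-e_n(\hat h_n)=O_P(a_n)$ throughout $\mathcal F_s$ for any sequence $a_n=o(n^{-(2s-1)/(4s+2)})$. At $s=1/2$, optimality can thus be attained, but the convergence can be arbitrarily slow. The modulus $t^{1/2}\log\log(1/t)$ is already too large.

**Remark 3** The lower bound does not depend on the restriction to $H_n$. We show in the appendix that $f$ can be chosen so that, for large $n$, every $h>n^{-1/4}$ is worse than the EDF. Theorem 3 therefore also holds with $H_n$ replaced by $[0,\infty)$.

**Remark 4** The contrast with density estimation has a simple informal explanation. There the risk is a sum of two positive terms, and it suffices to estimate each with small relative error. Here the gain is a difference, the variance reduction $V_2h/n$ minus the integrated squared bias, and the two terms can nearly cancel. At $h$ of order $n^{-1/3}$ both can be of order $n^{-4/3}$, while the data determine their difference only to within $n^{-3/2}$. A Hölder condition of order $s$ guarantees a gain of order $n^{-1-1/(1+2s)}$ at a much smaller bandwidth. The guaranteed gain and the noise have the same order when $s=1/2$.

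## 4 Discussion

The closest positive result is that of Bowman, Hall and Prvan (1998). They compare the leave-one-out KDFE with the indicator function of the deleted observation, and prove second order optimality for smooth densities under unweighted integrated squared error. Their estimator and proxy use disjoint observations, as Altman and Léger recommended. Theorems 1 and 2 show that disjointness is not necessary.

Plug-in rules were developed further by Polansky and Baker (2000) and Tenreiro (2006). They estimate an integral of $(f')^2$, and so presuppose a derivative. Chacón, Monfort and Tenreiro (2014) describe the limit of the best deterministic bandwidth without smoothness conditions. We know of no earlier result showing that its gain can be out of reach of all selectors, or locating the smoothness at which this happens.

Closed forms for leave-$p$-out criteria are known in density estimation; see Celisse (2014), where optimality is obtained with $p/n\to0$. Formula (2.1) is essentially a penalized distance to the unsmoothed estimator. In this it resembles the penalized comparison to overfitting of Lacour, Massart and Rivoirard (2017). The two fractions in Remark 1 play the roles of the minimal and optimal penalties of Birgé and Massart (2007).

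Testing arguments were used to obtain lower bounds for density bandwidth selection by Hall and Marron (1987, 1991). Their bounds limit the rate of convergence of selectors, whereas Theorem 4 rules out optimality itself. Accumulating perturbations into one density is a familiar device from results on slow convergence, such as Devroye (1983). The near orthogonality of lacunary sines used below is classical (Zygmund, 1959, Chapter V). The step particular to this problem is the production of exact ties among several local minima of $MISE$.

Our results concern the function $MISE$ evaluated at the selected bandwidth. They do not address the realized integrated squared error or its expectation under a random bandwidth. Kernels of higher order are not covered.

## 5 Appendix

The letters $c$ and $C$ denote positive constants which do not depend on $n$ or $h$, and $a\asymp b$ means $cb\le a\le Cb$. Put
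$$\delta(u)=K(u)-1\{u\ge0\},\qquad \dot\delta(u)=-uk(u),\qquad \psi(u)=K(u)(1-K(u)).$$
These functions are bounded and vanish outside $[-1,1]$, and the first two are odd almost everywhere. Integration by parts gives $\int\psi=2A_1$ and $\int|\delta|=2A_3\le1$. Since $\psi=|\delta|-\delta^2$, we have $\int\delta^2=2(A_3-A_1)$.

Write $\delta_h(u)=\delta(u/h)$, and similarly $\dot\delta_h$ and $\psi_h$. Then $h\,\partial\delta_h/\partial h=\dot\delta_h$. The bias of the KDFE is $b_h=\delta_h*f$. Put $\dot b_h=\dot\delta_h*f$ and $B(h)=\int b_h^2Wf$.

Using $K^2=K-\psi$ to compute the variance of $\hat F_h(x)$, we obtain the exact formula
$$M(h)=\Big(1-\frac1n\Big)B(h)+\frac1n\int b_h(1-2F)Wf-\frac1n\int(\psi_h*f)Wf .\tag{5.1}$$
Let $w_f(h)=\sup_{|x-y|\le h}|f(x)-f(y)|$. Both $|b_h|$ and $|\psi_h*f-2A_1hf|$ are at most $hw_f(h)$, and $|b_h|\le1$. Hence
$$|M(h)-B(h)+V_2h/n|\le3\|W\|_\infty\,h\,w_f(h)/n .\tag{5.2}$$
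In particular $M(h)<0$ for small $h>0$, so $\Gamma_n>0$. If $f$ has a continuous derivative, then $\int u\delta(u)du=-A_2/2$ gives
$$b_h=\tfrac12A_2h^2f'+o(h^2)\ \text{ uniformly on }J,\qquad B(h)=B_3h^4+o(h^4).\tag{5.3}$$

Let $\phi(t)=\int\cos(tu)k(u)du$. This function is continuous, is less than 1 for $t\neq0$, and tends to 0 at infinity. Also $1-\phi(t)\sim A_2t^2/2$ as $t\to0$. Therefore
$$1-\phi(t)\asymp\min(t^2,1).\tag{5.4}$$
Finally, (C.3) and (2.2) give $u_n\downarrow0$ and
$$nu_n=\omega(u_n)^{-2}\to\infty,\qquad nu_n^3=\{u_n/\omega(u_n)\}^2\to0 .\tag{5.5}$$

**Lemma 1** *Let $f\in\mathcal F_{1/2}$. There is a nonincreasing function $\Phi\ge1$ on $(0,\infty)$, with $h^4\Phi(h)$ nondecreasing, such that for all small $h$,*
$$B(h)\asymp h^4\Phi(h),\qquad \int_J(b_h^2+\dot b_h^2)\le CB(h).$$

**Proof:** Let $g$ equal $f$ on $J$, fall linearly to zero on the two adjacent unit intervals, and vanish elsewhere. Within distance $h$ of an endpoint of $J$, both $b_h$ and $\delta_h*g$ are $O(h^{3/2})$. On the rest of $J$ they agree. At all other points $\delta_h*g=O(h^2)$, and its support is bounded. The same statements hold for $\dot\delta$. Thus
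$$\int_Jb_h^2=\int(\delta_h*g)^2+O(h^4),\qquad \int_J\dot b_h^2=\int(\dot\delta_h*g)^2+O(h^4).\tag{5.6}$$

Denote Fourier transforms by $^\wedge$. By (5.4), $|\delta^\wedge(t)|=(1-\phi(t))/|t|\asymp\min(|t|,1/|t|)$. Since $\dot\delta$ is odd, compactly supported and of bounded variation, $|\dot\delta^\wedge(t)|\le C\min(|t|,1/|t|)$. Define
$$\Phi(h)=1+\int\min(t^2,h^{-4}t^{-2})\,|g^\wedge(t)|^2dt .$$
This function has the stated monotonicity. Plancherel's identity gives $\int(\delta_h*g)^2\asymp h^4(\Phi(h)-1)$ and $\int(\dot\delta_h*g)^2\le Ch^4\Phi(h)$.

Since $B(h)\asymp\int_Jb_h^2$, the lemma follows from (5.6) once we know that $B(h)\ge ch^4$. As $f$ is not constant on $J$, there is a smooth $\zeta$ supported in $J$ with $\int f\zeta'\ne0$. A Taylor expansion of $\zeta$ gives $h^{-2}\int b_h\zeta\to-\frac12A_2\int f\zeta'$. The Cauchy–Schwarz inequality now gives $B(h)\ge ch^4$. ∎

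**Lemma 2** *Let $f\in\mathcal F_{1/2}$ and suppose that $n\lambda$ is bounded. Put $\tau_n=n\lambda+1-A_3/A_1$ and $S(h)=B(h)+h/n$. For any nonrandom $t_n\in[n^{-1/2},n^{-1/4}]$,*
$$\sup_{0\le h\le t_n}\frac{|CV_p(h)-CV_p(0)-B(h)+\tau_nV_2h/n|}{S(h)+n^{-3/2}}=O_P(t_n^{1/2}).$$

**Proof:** Let $R_i$, $d_i$ and $q_i$ be the averages over $j\ne i$ of $1\{X_j\le X_i\}$, $\delta_h(X_i-X_j)$ and $\psi_h(X_i-X_j)$. Then
$$\hat F_{h,-\{i\}}(X_i)-F_n(X_i)=d_i-(1-R_i)/n,\qquad \hat V_i(h)=R_i+d_i-q_i-(R_i+d_i)^2 .$$
Put $Q(h)=n^{-1}\sum d_i^2W(X_i)$ and $U(h)=n^{-1}\sum q_iW(X_i)$. By (2.1),
$$CV_p(h)-CV_p(0)=Q-\lambda U+\frac1n\sum_{i=1}^nd_i\Big\{\lambda(1-2R_i-d_i)-\frac{2(1-R_i)}n\Big\}W(X_i).\tag{5.7}$$
The expression in braces is $O(1/n)$. So the last term is at most
$$Cn^{-1}Q^{1/2}\le Cn^{-1/4}(Q+n^{-3/2})\le Ct_n^{1/2}(Q+n^{-3/2})\tag{5.8}$$
in absolute value.

For $h\le1/n$, both $|d_i|$ and $q_i$ are bounded by the proportion of $j\neq i$ with $|X_i-X_j|\le1/n$. This proportion has second moment $O(n^{-2})$. Hence $Q$, $\lambda U$ and $S$ are $O_P(n^{-2})$ uniformly in this range, and the required bound holds there.

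Now let $1/n\le h\le2t_n$. The Hölder condition gives
$$EU=V_2h+O(h^{3/2}),\qquad EQ=\frac{n-2}{n-1}B(h)+\frac{(A_3/A_1-1)V_2h+O(h^{3/2})}{n-1}.$$
Therefore $EQ\le CS(h)$ and
$$E(Q-\lambda U)=B(h)-\tau_nV_2h/n+O(h^{1/2}S(h)).\tag{5.9}$$

We next bound the variances of $Q$, $hQ'$, $U/n$ and $hU'/n$, where primes denote derivatives in $h$. The average of a function $G(X_{i_1},\dots,X_{i_r})$ over all $r$-tuples of distinct indices has variance at most
$$C_r\sum_{\emptyset\ne A\subset\{1,\dots,r\}}n^{-|A|}\,m_A,\qquad m_A=E\big[\{E(G(X_1,\dots,X_r)\mid X_a,\ a\in A)\}^2\big].$$
This follows by grouping covariances according to the shared indices, as in Hoeffding (1948).

The statistics $U/n$ and $hU'/n$, and the parts of $Q$ and $hQ'$ in which the two inner indices coincide, are $O(1/n)$ multiples of such averages with $r=2$ and $|G|\le C\,1\{|x_1-x_2|\le h\}$. Their variances are at most $Cn^{-2}(h^2/n+h/n^2)\le Ch^2/n^3$.

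The remaining parts of $Q$ and $hQ'$ are bounded multiples of averages with $r=3$ and
$$G=W(x_1)\,\delta_h(x_1-x_2)\,\gamma_h(x_1-x_3),\qquad \gamma=\delta\ \text{ or }\ \dot\delta .$$
We use Lemma 1, the boundedness of $f$, and $|b_h|+|\dot b_h|\le Ch$. They give
$$m_{\{1\}},\,m_{\{2\}},\,m_{\{3\}}\le Ch^2B(h),\qquad m_{\{1,2\}},\,m_{\{1,3\}}\le ChB(h),$$
$$m_{\{2,3\}}\le Ch^3,\qquad m_{\{1,2,3\}}\le Ch^2 .$$
For example, Young's inequality gives $m_{\{2\}}\le C\|\delta_h\|_1^2\,\|Wf\,(\gamma_h*f)\|_2^2$. For $A=\{2,3\}$ the conditional expectation is at most $Ch\,1\{|x_2-x_3|\le2h\}$ in absolute value. Since $h\ge1/n$, all four variances are at most
$$C\{h^2B(h)/n+h^3/n^2\}\le ChS(h)^2 .$$

Let $Z$ be $Q-EQ$ or $(U-EU)/n$. It is absolutely continuous in $h$. By Lemma 1, $S(h)\asymp S(a)$ for $a\le h\le2a$. Hence, for $1/n\le a\le t_n$,
$$E\sup_{a\le h\le2a}\frac{|Z(h)|}{S(h)}\le\frac C{S(a)}\Big\{E|Z(a)|+\int_a^{2a}E|hZ'(h)|\,\frac{dh}h\Big\}\le Ca^{1/2}.$$
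Summing over $a=2^j/n\le t_n$ gives $\sup_{1/n\le h\le t_n}|Z|/S=O_P(t_n^{1/2})$. In particular $Q/S=O_P(1)$ uniformly in this range. The lemma follows from (5.7)–(5.9). ∎

**Proof of Theorem 1:** Here $\tau_n\to\tau_0=(1-\kappa)^{-1}-A_3/A_1$. Write $h=xh_{opt}$, and note that $V_2h_{opt}/n=4B_3h_{opt}^4\asymp n^{-4/3}$. Lemma 2 with $t_n=n^{-1/4}$, together with (5.2) and (5.3), gives uniformly on $H_n$
$$\frac{CV_p(h)-CV_p(0)}{B_3h_{opt}^4}=x^4-4\tau_0x+o_P(1+x^4),\qquad \frac{M(h)}{B_3h_{opt}^4}=x^4-4x+o(1+x^4).$$
The first expression is nonpositive at $\hat h_p$, so $\hat h_p/h_{opt}=O_P(1)$. By uniform convergence on compact sets, this ratio tends in probability to the unique minimizer $\tau^{1/3}$ of $x^4-4\tau_0x$ on $[0,\infty)$.

The second expansion gives $\Gamma_n\sim3B_3h_{opt}^4$ and hence the limit of $e_n(\hat h_p)$. That limit equals 1 exactly when $\tau=1$, that is, when $\kappa=\kappa^*$. ∎

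**Proof of Theorem 2:** We have $\mathcal F_\omega\subset\mathcal F_{1/2}$ and $\tau_n=1+O(1/n)$. Let $h_n^*$ minimize $M$ over $H_n$, and put
$$D_n=\{h\in H_n:B(h)\le2V_2h/n+n^{-3/2}\},\qquad t_n=\max(n^{-1/2},\sup D_n).$$
Since $M(h_n^*)\le0$, (5.2) shows that $h_n^*\in D_n$ for large $n$. Since $CV_p(\hat h_p)\le CV_p(0)$, Lemma 2 applied on all of $H_n$ shows that $P(\hat h_p\in D_n)\to1$.

On $D_n$ we have $S(h)+n^{-3/2}\le Ct_n/n$. A second application of Lemma 2, now with this $t_n$, and (5.2) give
$$\sup_{h\in D_n}|CV_p(h)-CV_p(0)-M(h)|=O_P(t_n^{3/2}/n).$$
It follows that
$$M(\hat h_p)-M(h_n^*)=O_P(t_n^{3/2}/n).\tag{5.10}$$
By Lemma 1, every $h\in D_n$ with $h\ge n^{-1/2}$ satisfies $h^4\Phi(n^{-1/4})\le Ch/n$. Hence
$$t_n^3\le n^{-3/2}+C/\{n\Phi(n^{-1/4})\}.\tag{5.11}$$
As $\Phi\ge1$, this proves the first assertion. The second concerns $1-e_n(\hat h_p)=\{M(\hat h_p)-M(h_n^*)\}/\Gamma_n$, and there are two cases.

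If $\Phi$ is bounded, then $B(h)\le Ch^4$, and (5.2) gives $\Gamma_n\ge cn^{-4/3}$. So $1-e_n(\hat h_p)=O_P(n^{-1/6})$. This is $o_P(r_n)$, because $n^{1/6}r_n=(nu_n^3)^{-1/3}\to\infty$.

If $\Phi$ is unbounded, then $\Phi(n^{-1/4})\to\infty$, and (5.10) and (5.11) give $M(\hat h_p)-M(h_n^*)=o_P(n^{-3/2})$. From $B(h)\le Ch^2\omega(h)^2$, (2.2) and (5.2), we get for fixed $0<\epsilon<1$
$$M(\epsilon u_n)\le\{C\epsilon^2-V_2\epsilon+o(1)\}\,u_n/n .$$
Taking $\epsilon$ small gives $\Gamma_n\ge cu_n/n=cn^{-3/2}/r_n$, and the assertion follows. ∎

The next lemma is the construction for a single sample size.

**Lemma 3** *Let $f_0$ be a density with a bounded continuous derivative, positive and not constant on $J$, and let $m\ge1$. There are constants $C_1\ge1$ and $\Delta>0$, depending only on $f_0,m,k$ and $W$, with the following property. Suppose that $nv_n\to\infty$ and $nv_n^3\to0$. Then for all large $n$ there are disjoint intervals $I_1,\dots,I_m\subset H_n$ and densities $f_*,f_1,\dots,f_m$ such that, for $1\le i\le m$:*

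*(a) $g_i=f_i-f_0$ is smooth and supported in $J$, and $\|g_i\|_\infty+v_n\|g_i'\|_\infty\le C_1(nv_n)^{-1/2}$;*

*(b) the laws of the sample under $f_i$ and $f_*$ are within $1/m$ in total variation;*

*(c) under $f_i$, $e_n(h)\le\{1+\Delta/(v_n\sqrt n)\}^{-1}$ for all $h\in H_n\setminus I_i$.*

**Proof:** In this proof $V_2$ and $B_3>0$ refer to $f_0$.

*Step 1: Constants.* Put $\rho(t)=(1-\phi(t))^2/t$ for $t>0$. By (5.4), $\rho(t)\asymp\min(t^3,1/t)$. So $\rho_0=\min_{[1,2]}\rho>0$, and there is a constant $C_0\ge\rho_0$ such that, for all integers $l$ and $d\ge0$,
$$\sum_{j:\,|j-l|\ge d}\rho(2^jh)\le C_02^{-d}\qquad\text{whenever }1\le2^lh\le2 .\tag{5.12}$$
Define $0<\sigma<T$ by $\sigma^2C_0=V_2/4$ and $T^2\rho_0=2V_2$. Fix an integer $d\ge1$ with
$$T^2C_02^{-d}\le V_2/4,\qquad 4TC_02^{-d}\le\sigma\rho_0/4 .\tag{5.13}$$
Fix a smooth function $\chi$ supported in $J$ with $\int\chi^2Wf_0=2$.

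*Step 2: A family of densities and its risk.* Let $\Lambda=\{j\in\mathbb Z:n^{1/4}\le2^j\le2/v_n\}$ and $\alpha_j=(n2^j)^{-1/2}$. For $\theta\in[0,2T]^\Lambda$ put
$$G_\theta(x)=\chi(x)\sum_{j\in\Lambda}\theta_j\alpha_j\sin(2^jx),\qquad f_\theta=f_0+G_\theta' .$$
Summing geometric series shows that $G_\theta'$ satisfies the bound in (a), with $C_1$ depending only on $T$ and $\chi$. In particular $\|G_\theta'\|_\infty\to0$. Since $\int G_\theta'=0$, the function $f_\theta$ is a density for large $n$.

All estimates in this step are uniform in $\theta$ and in $0<h\le n^{-1/4}$. The perturbation adds $\int\{G_\theta(x-hu)-G_\theta(x)\}k(u)du$ to the bias. Replacing $\chi(x-hu)$ by $\chi(x)$ in this integral causes an error $O(h\sum\alpha_j)=o(\sqrt{h/n})$. With (5.3), the bias under $f_\theta$ is therefore, uniformly on $J$,
$$b_h(x)=\tfrac12A_2h^2f_0'(x)+\chi(x)\sum_{j\in\Lambda}y_j\sin(2^jx)+o\big(h^2+\sqrt{h/n}\big),$$
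where $y_j=\theta_j\alpha_j\{\phi(2^jh)-1\}$. By (5.12),
$$\sum_{j\in\Lambda} y_j^2=\frac hn\sum_{j\in\Lambda}\theta_j^2\rho(2^jh)=O(h/n).$$

The terms of this expansion are nearly orthogonal. If $\xi$ is a fixed bounded function with compact support, Bessel's inequality gives $\sum_{l\in\mathbb Z}|\xi^\wedge(l)|^2<\infty$. Moreover,
$$\int\xi(x)\sin(2^jx)\sin(2^{j'}x)\,dx=\tfrac12\mathrm{Re}\{\xi^\wedge(2^j-2^{j'})-\xi^\wedge(2^j+2^{j'})\}.$$
For $j,j'\in\Lambda$, the nonzero numbers $2^j\pm2^{j'}$ are at least $n^{1/4}$ in absolute value. Each arises at most twice as a sum and at most once as a difference. For $\xi=\chi^2Wf_0$, the matrix of these integrals thus differs from the identity by $o(1)$ in Hilbert–Schmidt norm. Likewise, for $\xi=\chi f_0'Wf_0$, the vector with entries $\int\xi(x)\sin(2^jx)dx$, $j\in\Lambda$, has Euclidean norm $o(1)$.

Since $f_\theta/f_0\to1$ uniformly on $J$, we conclude that $B(h)=B_3h^4+\sum y_j^2+o(h^4+h/n)$. Also $w_{f_\theta}(h)\le Ch+2\|G_\theta'\|_\infty\to0$ and $\int f_\theta^2W\to\int f_0^2W$. So (5.2) gives
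$$\Psi(h):=\frac{nM(h)}h=B_3nh^3+\sum_{j\in\Lambda}\theta_j^2\rho(2^jh)-V_2+o(1+nh^3).\tag{5.14}$$

*Step 3: Exact ties.* Let $l_0$ be the least integer with $B_3n8^{-l_0}\le V_2/4$. For $1\le i\le m$ put
$$l_i=l_0+4di,\qquad \Lambda_i=\{j:|j-l_i|\le d\},\qquad I_i=[2^{-l_i-d},\,2^{-l_i+d+1}],$$
and put $I_0=[0,v_n]$. For $i\ge1$, $h\in I_i$ exactly when $1\le2^jh\le2$ for some $j\in\Lambda_i$. The intervals $I_1,\dots,I_m$ are disjoint, lie below $2^{-l_0}$, and consist of bandwidths of exact order $n^{-1/3}$. For large $n$ they lie in $(v_n,n^{-1/4})$, and $\Lambda_i\subset\Lambda$.

For $z\in[0,2T]^m$, set $\theta_j=z_i$ if $j\in\Lambda_i$, and $\theta_j=T$ for all other $j\in\Lambda$. Let $\mu_i(z)=\min_{h\in I_i}M(h)$ for $0\le i\le m$. These functions are continuous in $z$. For large $n$, (5.14) has three consequences.

(i) $M(h)>0$ if $h\in H_n$ lies outside $I_0\cup\dots\cup I_m$, or if $h\in I_i$ with $i\ge1$ and $z_i=T$. In either case some $j\in\Lambda$ has $1\le2^jh\le2$ and $\theta_j=T$, and its term in (5.14) is at least $2V_2$.

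(ii) If $z\in[\sigma,T]^m$ and $z_i=\sigma$, then (5.12) and (5.13) give
$$\Psi(2^{-l_i})\le V_2/4+\sigma^2C_0+T^2C_02^{-d}-V_2+o(1)\le-V_2/5 .$$
Hence $\mu_i(z)\le-cn^{-4/3}$.

(iii) $-2V_2v_n/n\le\mu_0(z)\le0$, and $v_n/n=o(n^{-4/3})$.

On the cube $[\sigma,T]^m$, the continuous function $\mu_i-\mu_0$ is therefore negative on the face $z_i=\sigma$ and positive on the face $z_i=T$, for each $i=1,\dots,m$. The Poincaré–Miranda theorem (Miranda, 1940) states that $m$ continuous functions with these sign conditions have a common zero in the cube. So there is a point $z^*$ with
$$\mu_0(z^*)=\mu_1(z^*)=\dots=\mu_m(z^*)=-\Gamma^*,\qquad 0\le\Gamma^*\le2V_2v_n/n .\tag{5.15}$$
Let $f_*$ be the corresponding density.

*Step 4: Breaking the ties.* The functions $F$, $f$ and $b_h$ are affine in $z$. By (5.1), $\Psi(h)$ is thus a polynomial in $z$ of degree at most three, and so is the remainder in (5.14). That remainder is $o(1)$ uniformly in $z\in[0,2T]^m$ and $0<h\le2^{-l_0}$. On the finite-dimensional space of such polynomials, the supremum of the gradient over the cube is at most a constant times the supremum of the polynomial. Hence, with the same uniformity,
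$$\frac{\partial\Psi(h)}{\partial z_i}=2z_i\sum_{j\in\Lambda_i}\rho(2^jh)+o(1).$$

Distinct blocks $\Lambda_i$ are at least $d$ apart. For $z\in[\sigma/2,2T]^m$, $h\in I_i$ with $i\geq 1$, and large $n$, (5.12) and (5.13) now give
$$\frac{\partial\Psi(h)}{\partial z_i}-\sum_{i'\ne i}\Big|\frac{\partial\Psi(h)}{\partial z_{i'}}\Big|\ge\sigma\rho_0-\frac{\sigma\rho_0}4-o(1)\ge\frac{\sigma\rho_0}2 .\tag{5.16}$$
For $0<h\le v_n$ all the partial derivatives are $o(1)$, because $2^jh\le Cn^{1/3}v_n\to0$ for $j$ in the blocks.

Let $\eta=\epsilon n^{-1/6}$, with $\epsilon>0$ to be fixed in Step 5. Let $f_i$ be the density obtained from $z^*$ by subtracting $\eta$ from the $i$th coordinate and adding $\eta$ to each of the others. By (5.16), the passage from $f_*$ to $f_i$ lowers $M$ by at least $c\eta n^{-4/3}$ throughout $I_i$. It raises $M$ throughout each $I_{i'}$ with $i'\ne0,i$. On $I_0$ it changes $M$ by at most $\eta v_n/n$.

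Put $\Gamma'=\Gamma^*+\eta v_n/n$, so that $\Gamma'\le3V_2v_n/n$ for large $n$. By (i) and (5.15), under $f_i$ we have $-M(h)\le\Gamma'$ for all $h\in H_n\setminus I_i$. On the other hand,
$$\Gamma_n\ge\Gamma^*+c\eta n^{-4/3}\ge\Gamma'+\tfrac12c\epsilon n^{-3/2}.$$
Taking the ratio proves (c), with $\Delta=c\epsilon/(6V_2)$.

*Step 5: The densities cannot be told apart.* The difference $f_i-f_*$ is supported in $J$ and involves only $m(2d+1)$ frequencies, all of order $n^{1/3}$. Hence $\|f_i-f_*\|_\infty\le C\eta n^{-1/3}=C\epsilon n^{-1/2}$. For large $n$ we have $f_*\ge f_0/2$ on $J$, so $\int(f_i-f_*)^2/f_*\le C\epsilon^2/n$. The chi-square distance between the two laws of the sample is then at most $\exp(C\epsilon^2)-1$. Total variation is bounded by its square root, so a small $\epsilon$ gives (b). ∎

**Proof of Theorem 3:** Let $f^{(0)}$ be a normal density. It is bounded and Lipschitz, so $[f^{(0)}]_\omega<\infty$. All densities in this proof agree with $f^{(0)}$ outside $J$, and distances between them are in the supremum norm. Choose $\beta_0>0$ so small that every such density within $2\beta_0$ of $f^{(0)}$ is positive and not constant on $J$. Put $n_0=1$.

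Suppose that $f^{(m-1)}$, $\beta_{m-1}$ and $n_{m-1}$ have been chosen. Apply Lemma 3 with $f_0=f^{(m-1)}$ and $v_n=4^mC_1^2u_n$, which is permitted by (5.5). By (2.2), the bound in (a) equals $2^{-m}\omega(u_n)$. Since $\omega$ is concave and nondecreasing, $\omega(t)\ge\omega(v_n)\min(1,t/v_n)$. Therefore
$$|g_i(x)-g_i(y)|\le2^{1-m}\omega(u_n)\min(1,|x-y|/v_n)\le2^{1-m}\omega(|x-y|).$$
Thus $[g_i]_\omega\le2^{1-m}$, and $\|g_i\|_\infty\to0$ as $n\to\infty$.

The quantity $\Delta/(v_n\sqrt n)$ is a constant multiple of $r_n$. We can therefore fix $n=n_m>n_{m-1}$ in $\mathcal N$ so large that the conclusions of Lemma 3 hold, that $\|g_i\|_\infty\le\beta_{m-1}$ for all $i$, and that $\Delta/(v_n\sqrt n)\ge2a_n$.

The intervals $I_1,\dots,I_m$ are disjoint, so $P_{f_*}(\hat h_n\in I_i)\le1/m$ for some $i$. Set $f^{(m)}=f_i$ for this $i$. Under $f^{(m)}$, (b) gives $P(\hat h_n\in I_i)\le2/m$, and (c) gives $e_n\le1/(1+2a_n)$ on $H_n\setminus I_i$.

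For this fixed $n$, (5.1) shows that $M(h)$ is continuous in the density, uniformly in $h\in H_n$. Since $\Gamma_n>0$, so is $e_n(h)$. The law of the sample is continuous in total variation. Hence there is $0<\beta_m\le\beta_{m-1}/2$ such that every density $f$ within $2\beta_m$ of $f^{(m)}$ satisfies
$$P_f\{e_n(\hat h_n)\le1/(1+a_n)\}\ge1-3/m\qquad\text{at }n=n_m .\tag{5.17}$$

The sequence $f^{(m)}$ converges uniformly to a density $f$, and $\|f-f^{(m)}\|_\infty\le\beta_m+\beta_{m+1}+\dots\le2\beta_m$ for every $m\ge0$. Also $[f]_\omega\le[f^{(0)}]_\omega+2$. So $f\in\mathcal F_\omega$, and (5.17) holds for every $m\geq 1$. ∎

**Proof of Theorem 4:** If $\omega(t)=O(t^{1/2})$, then $r_n$ is bounded and Theorem 2 supplies the selector.

Suppose that the condition fails. By (2.2), $u_{n+1}\ge nu_n/(n+1)\ge u_n/2$. Hence $\omega(t)/\sqrt t\le\sqrt2\,r_n$ for $u_{n+1}\le t\le u_n$, and so $r_n$ is unbounded. Apply Theorem 3 with $a_n=r_n^{1/2}$ and a set $\mathcal N$ along which $r_n\to\infty$. ∎

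**Proof of Remark 3:** In the proof of Theorem 3, take the mean of $f^{(0)}$ to the right of $J$. For $x\in J$, the bias under $f^{(0)}$ is
$$b_h(x)=\int_0^\infty\{1-K(t/h)\}\{f^{(0)}(x+t)-f^{(0)}(x-t)\}\,dt ,$$
which is positive and nondecreasing in $h$. Fix a smooth nonzero $\zeta\ge0$ supported in $J$. With (5.3) we get $\int b_h\zeta\ge c\min(h^2,1)$ for all $h>0$.

Write $f-f^{(0)}=G'$ with $G$ supported in $J$. The passage from $f^{(0)}$ to $f$ changes $\int b_h\zeta$ by
$$\iint G(x)\{\zeta(x+hu)-\zeta(x)\}k(u)\,du\,dx ,$$
which is at most $C\beta_0\min(h^2,1)$ in absolute value. If $\beta_0$ is small, the Cauchy–Schwarz inequality gives $B(h)\ge c\min(h^4,1)$ under $f$. By (5.1),
$$M(h)\ge c\min(h^4,1)-C\min(h,1)/n ,$$
and for large $n$ this is positive for every $h>n^{-1/4}$. ∎
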